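# Multi-armed Bandit Experimental Design: A Short Proof of the Pareto Optimality Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit experiment should treat its participants well and should also measure the treatment effects. Simchi-Levi and Wang (2023) characterize the designs that are Pareto optimal for these two goals: the worst-case product of the estimation error and the square root of the regret must be $\widetilde{\mathcal O}(1)$. We give a short, self-contained proof for any number of arms. For the lower bound, we run the design against a fair coin, take the *median* number of suboptimal pulls, and bias the coin accordingly. One Cauchy–Schwarz inequality then bounds the regret and the error on the same instance. For the upper bound, we run a randomized trial and commit to its winner. The proof uses no information theory and no martingales, and the only result it quotes is Hoeffding's inequality.

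## 1 Introduction

A clinical trial run as a multi-armed bandit (MAB) faces a conflict. Each patient who receives an inferior drug adds to the regret. Yet the average treatment effect (ATE) can be estimated well only if many patients receive that drug. With $m$ such patients, one expects regret of order $m$ and error of order $m^{-1/2}$. The main theorem of Simchi-Levi and Wang (2023) says that attaining this exchange rate is *sufficient and necessary for Pareto optimality*.

Their argument combines an information-theoretic lower bound with a variant of EXP3. The variant needs an elimination rule, control of random propensity scores, and Freedman's martingale inequality. Simpler designs have appeared since, but the lower bound has a difficulty of its own. The textbook two-point argument shows that the error is large on one of two instances, in terms of the regret on the first. The theorem needs *both quantities on the same instance*, and two nearby distributions can have very different expected regrets because of rare events. We avoid this difficulty by working with a median, so that every event in the argument has constant probability.

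### 1.1 Preliminaries

There are $K\ge2$ arms and $n\ge 2$ rounds. An instance $\nu$ gives each arm $a$ a reward distribution on $[-1,1]$ with mean $\mu_a$. In round $t$, a policy $\pi$ chooses an arm $a_t$ from the history, possibly at random, and observes a fresh reward $r_t$ from that arm. Write $\Delta^{(i,j)}=\mu_i-\mu_j$ and $\Delta(a)=\mu_{a^*}-\mu_a$, where $a^*$ is a best arm.

The class $\mathcal E_0$ of instances with gaps of constant order is defined by $|\Delta^{(i,j)}|\ge\gamma$ for all $i\ne j$. Here $\gamma$ is any constant with $0<\gamma<2/(K-1)$. A larger $\gamma$ would leave at most finitely many mean vectors. Asymptotic notation treats $K$ and $\gamma$ as fixed.

A *design* $D=(\pi,\hat\Delta)$ specifies, for each horizon $n$, a policy and estimators of the gaps, with $\hat\Delta^{(j,i)}=-\hat\Delta^{(i,j)}$. Its regret and error are

$$
\mathcal R_\nu=\mathbb E_\nu\sum_{t=1}^n\Delta(a_t)\in[0,2n],\qquad e_\nu=\max_{i<j}\ \mathbb E_\nu\big|\hat\Delta^{(i,j)}_n-\Delta^{(i,j)}\big| .
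$$

For the minimax problem to be defined, $\sup_{\nu\in\mathcal E_0}e_\nu$ must be finite for each $n$. We put

$$
V_n(D)=\sup_{\nu\in\mathcal E_0}e_\nu\sqrt{\mathcal R_\nu}.
$$

Regrets and errors are compared up to constants and logarithms. For nonnegative sequences, write $x\preceq y$ if $x_n\le(\log n)^Cy_n$ for some $C$ and all large $n$. Thus $x=\widetilde{\mathcal O}(1)$ means $x\preceq1$.

A *point* of $D$ is a pair of sequences $(R,e)=(\mathcal R_{\nu_n},e_{\nu_n})_n$, obtained by choosing an instance $\nu_n\in\mathcal E_0$ for each horizon. For points, $p\preceq q$ means that $\preceq$ holds in both coordinates. We write $p\prec q$ if $p\preceq q$ and $q\not\preceq p$. In this notation, the definitions of Simchi-Levi and Wang read as follows.

**Definition 1** (Front). *The front $\mathcal F(D)$ is the set of points $p$ of $D$ such that no point $q$ of $D$ has $p\prec q$.*

**Definition 2** (Pareto dominance). *$D'$ dominates $D$ if for every $p'\in\mathcal F(D')$ there is $p\in\mathcal F(D)$ with $p'\prec p$.*

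**Definition 3** (Pareto optimality). *$D$ is Pareto optimal if no design dominates it.*

One degenerate case needs a convention that the original paper does not spell out: a vanishing regret paired with an exploding error. The reader may adopt **either** of the following.

- **(A)** Estimators satisfy $\sup_{\nu\in\mathcal E_0} e_\nu=\widetilde{\mathcal O}(1)$. This covers every estimator with values in $[-2,2]$, the range of the gaps, and also the estimators of the original paper.
- **(B)** Estimators are unrestricted, and a regret below one counts as one. That is, $\mathcal R_\nu$ is read as $\max\{\mathcal R_\nu,1\}$ throughout.

All our proofs hold under both conventions. The convention is used in one line, and Section 4 shows that the theorem is false if neither is adopted.

We quote one result (Hoeffding 1963). If $\bar Y$ is the average of $k$ i.i.d. variables in $[-b,b]$ with mean $\mu$, then for $x\ge0$ and either sign,

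$$
\mathbb P\big(\pm(\bar Y-\mu)\ge x\big)\le \exp\big(-kx^2/(2b^2)\big). \tag{1}
$$

### 1.2 Contributions and Main Results

We reprove the following result, which is Theorem 9 of Simchi-Levi and Wang (2023), and their Corollary 3 when $K=2$.

**Main Theorem.** *For every $K\ge2$, a design $D$ is Pareto optimal if and only if $V_n(D)=\widetilde{\mathcal O}(1)$.*

Section 2 contains the whole proof. It makes three simplifications.

First, the lower bound $V_n(D)=\Omega(1)$ is reduced to an inequality about a fixed number of independent coin flips. This replaces the chain rule for relative entropy and Pinsker's inequality. It also removes any need to compare the regrets of two instances.

Second, both directions of the equivalence use a single point of the front, one at which $e\sqrt R$ is nearly largest. Nothing else about the shape of the front is needed.

Third, the design used for necessity makes only one data-dependent decision, and one i.i.d. average controls both its regret and its error.

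Section 3 is not needed for the Main Theorem. It shows that the same estimator also yields the gap-dependent regret and the anytime unbiased inference offered by the original algorithms.

### 1.3 Related Work

**Regret versus inference.** Erraqabi et al. (2017) combine reward and estimation error into one objective. The Pareto formulation and the Main Theorem are due to Simchi-Levi and Wang (2023). Our comparisons refer to the argument outlined in their proceedings paper, which defers the proofs to a full version. The framework has been extended to network interference (Zhang and Wang 2024) and to combinatorial actions (Xie et al. 2026).

**Lower bounds.** The closest recent arguments use the chain rule for relative entropy, Pinsker's inequality and a two-point test. Wang and Zhang (2026) bound the worst-case error under a regret budget imposed on all instances, so they need not evaluate the two quantities on one instance. Ma et al. (2026) do obtain a same-instance bound, for the length of confidence intervals. They rely on uniform coverage, which a point estimator does not supply, and they remove a regret floor in a separate step.

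Changing measure on an event where an arm is rarely pulled goes back to Lai and Robbins (1985); see also Mannor and Tsitsiklis (2004). Applying Cauchy–Schwarz to a likelihood ratio is the device of Chapman and Robbins (1951) and Brown and Low (1996). What we have not seen elsewhere is truncation at the median, which lets one change of measure deliver both the regret and the error.

**Designs.** We claim no new algorithmic idea. Explore-then-commit is classical (see Garivier et al. 2016), as are prescheduled exploration (Robbins 1952) and the estimator of Horvitz and Thompson (1952). For the present trade-off, Zhang and Wang (2024) already use uniform exploration followed by an upper confidence bound (UCB) policy, and Ma et al. (2026) also explore first and then minimize regret. Liang and Bojinov (2023) mix a bandit algorithm with a randomized trial to obtain anytime inference. The UCB argument in Section 3 is the standard one (Auer et al. 2002, Lattimore and Szepesvári 2020).

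## 2 MAB Experimental Design for Any $K$

We begin with the lower bound and deduce sufficiency. We then give a matching design and deduce necessity.

### 2.1 A Lower Bound and Sufficiency

Let $w=1-(K-1)\gamma/2>0$.

**Theorem 1.** *For every design $D$ and horizon $n$, there are an integer $m\in[1,n]$ and an instance $\nu\in\mathcal E_0$ such that*

$$
\mathcal R_\nu\ge\frac{\gamma m}{8}\qquad\text{and}\qquad e_\nu\ge\frac{w}{32\sqrt{2m}} .
$$

*In particular, $V_n(D)\ge w\sqrt\gamma/128$.*

*Proof.* The law of the first action does not depend on the instance, so we may label the arms so that $\mathbb P(a_1=1)\le1/2$. Let each arm $a<K$ pay the constant $1-(a-1)\gamma$. Let the $k$-th pull of arm $K$ pay $-1+w(1+X_k)$, where $X_1,X_2,\ldots\in\{-1,1\}$ are i.i.d. with mean $\theta$. These payments lie in $[-1,\,1-(K-1)\gamma]$. So for every $\theta$ the instance belongs to $\mathcal E_0$, arm 1 is best, and

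$$
\Delta^{(1,K)}=2-w-w\theta .
$$

Write $\mathbb P_\theta$ for the joint law of the $X_k$ and the design's independent random seed $U$.

Let $N$ be the number of suboptimal pulls, and let $m$ be the largest integer with $\mathbb P_0(N\ge m)\ge1/2$. Our labeling gives $m\ge1$, and maximality gives $\mathbb P_0(N\le m)>1/2$. Hence one of the events

$$
\{N\le m,\ \hat\Delta_n^{(1,K)}\ge2-w\},\qquad \{N\le m,\ \hat\Delta_n^{(1,K)}\le2-w\}
$$

has $\mathbb P_0$-probability at least $1/4$. Call it $B$. Take $\theta=1/\sqrt{2m}$ if $B$ is the first event and $\theta=-1/\sqrt{2m}$ otherwise. This defines $\nu$. On $B$, the estimate misses the gap of $\nu$ by at least $w/\sqrt{2m}$.

Both $B$ and $\{N\ge m\}$ are determined by $(U,X_1,\dots,X_m)$. Indeed, these variables suffice to run the experiment until it either ends or requests suboptimal pull number $m+1$. Their likelihood ratio is $L=\prod_{k\le m}(1+\theta X_k)$, and

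$$
\mathbb E_0[1/L]=(1-\theta^2)^{-m}\le(1-m\theta^2)^{-1}=2 .
$$

For any event $A$ determined by these variables, Cauchy–Schwarz gives

$$
\mathbb P_0(A)^2\le\mathbb E_0[L\mathbf 1_A]\ \mathbb E_0[1/L]\le2\,\mathbb P_\theta(A).
$$

Therefore $\mathbb P_\theta(N\ge m)\ge1/8$ and $\mathbb P_\theta(B)\ge1/32$. The first inequality gives the regret bound, since each suboptimal pull costs at least $\gamma$. The second gives the error bound. ∎

For a point $p=(R,e)$, let $\Phi(p)$ be the sequence $e\sqrt R$. Call a point $p$ of $D$ a *worst point* if $\Phi(p)_n\ge V_n(D)/2$ for all $n$. Every design has one, and Theorem 1 bounds its $\Phi(p)$ below by a positive constant.

**Lemma 1.** *Let $p$ be a worst point of $D$. No point $q$, of any design, satisfies both $p\prec q$ and $\Phi(q)\preceq\Phi(p)$. In particular, $p\in\mathcal F(D)$.*

*Proof.* Suppose that $p=(R,e)\preceq q=(R',e')$ and $\Phi(q)\preceq\Phi(p)$. Then both $e'\sqrt R$ and $e\sqrt{R'}$ are $\preceq e'\sqrt{R'}\preceq e\sqrt R$. Cancelling the positive factors $\sqrt R$ and $e$ gives $q\preceq p$, so $p\prec q$ fails. The last claim follows because every point $q$ of $D$ has $\Phi(q)\le2\Phi(p)$. ∎

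**Theorem 2.** *If $V_n(D)=\widetilde{\mathcal O}(1)$, then $D$ is Pareto optimal.*

*Proof.* Let $p'$ be a worst point of any design $D'$. Every point $q$ of $D$ has $\Phi(q)\preceq1\preceq\Phi(p')$. By Lemma 1, $p'$ lies in $\mathcal F(D')$, and no such $q$ has $p'\prec q$. So $D'$ does not dominate $D$. ∎

### 2.2 An Algorithm and Necessity

#### 2.2.1 Algorithm and upper bounds

> **Algorithm 1: Randomize, then commit**
>
> **Input:** an integer $m\in[1,n]$.
>
> 1. In each of the first $m$ rounds, pull an independent, uniformly random arm.
> 2. For each arm $a$, set $\hat\mu_a=\frac Km\sum_{s\le m}r_s\mathbf 1\{a_s=a\}$.
> 3. In all remaining rounds, pull a fixed arm that maximizes $\hat\mu_a$.
>
> **Output:** $\hat\Delta_n^{(i,j)}=\hat\mu_i-\hat\mu_j$.

**Theorem 3.** *On every $\nu\in\mathcal E_0$, Algorithm 1 satisfies*

$$
e_\nu\le\sqrt{2K/m}\qquad\text{and}\qquad\mathcal R_\nu\le2m+2nK\exp\big(-m\gamma^2/(2K^2)\big).
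$$

*If $m\ge\log^2n$, then $\mathcal R_\nu\le 2m+o(1)$ uniformly over $\mathcal E_0$.*

*Proof.* The estimate $\hat\Delta_n^{(i,j)}$ is the average of the $m$ i.i.d. variables $Z_s=Kr_s(\mathbf 1\{a_s=i\}-\mathbf 1\{a_s=j\})$, which satisfy

$$
\mathbb EZ_s=\Delta^{(i,j)},\qquad\mathbb EZ_s^2\le2K,\qquad|Z_s|\le K. \tag{2}
$$

The error is at most the standard deviation of this average, which is at most $\sqrt{2K/m}$. Committing to $a\ne a^*$ requires $\hat\Delta_n^{(a^*,a)}\le0$. By (1), this has probability at most $\exp(-m\gamma^2/(2K^2))$. A union bound gives the regret bound, since each round costs at most 2. When $m\ge\log^2n$, the exponential decays faster than any power of $n$. ∎

#### 2.2.2 The necessary condition

**Theorem 4.** *If $D$ is Pareto optimal, then $V_n(D)=\widetilde{\mathcal O}(1)$.*

*Proof.* Suppose that $V_n(D)\not\preceq1$, and let $p=(R,e)$ be a worst point of $D$. Then $p\in\mathcal F(D)$, $1\preceq\Phi(p)$ and $\Phi(p)\not\preceq1$. Also $1\preceq R$. This is immediate under (B), and under (A) it follows from $1\preceq e\sqrt R\preceq\sqrt R$.

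Let $D'$ be Algorithm 1 with $m_n=\lceil\max\{R_n/2,\ \log^2n\}\rceil\le n$, so that $R\preceq m\preceq R$. By Theorem 3, every point $q=(R',e')$ of $D'$ has $\Phi(q)\preceq1$ and

$$
R'\preceq m\preceq R,\qquad e'\preceq m^{-1/2}\preceq R^{-1/2}\preceq e .
$$

Thus $q\preceq p$. The reverse relation would give $\Phi(p)\preceq\Phi(q)\preceq1$, which is false. So $q\prec p$ for every point $q$ of $D'$, and $D'$ dominates $D$. ∎

Theorems 2 and 4 together prove the Main Theorem.

## 3 Extension to Anytime Inference

For a parameter $\alpha\in[0,1]$, the algorithms of Simchi-Levi and Wang also report an unbiased estimate in every round and have a regret bound for arbitrary gaps. To obtain these properties, we spread the randomized rounds over time and run UCB in between.

Let $f(0)=0$ and $f(t)=\lceil t^{1-\alpha}\rceil$ for $t\ge1$. Call $t$ a *trial round* if $f(t)>f(t-1)$. The increments of $f$ are 0 or 1, so exactly $f(t)$ of the first $t$ rounds are trial rounds.

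> **Algorithm 2: A scheduled trial alongside UCB**
>
> **Input:** $\alpha\in[0,1]$.
>
> 1. In a trial round, pull an independent, uniformly random arm.
> 2. In any other round, pull an arm of largest index. If an arm has been pulled $k$ times outside the trial rounds, its index is the average of those $k$ rewards plus $2\sqrt{(\log n)/k}$. The index is $+\infty$ if $k=0$.
>
> **Output at time $t$:** $\hat\Delta_t^{(i,j)}$, the average of $Z_s$ over the trial rounds $s\le t$.

**Theorem 5.** *On every instance, Algorithm 2 satisfies*

$$
\mathcal R_\nu\le4K+\sum_{a:\Delta(a)>0}\left(\frac{16\log n}{\Delta(a)}+\Delta(a)\Big(1+\frac{\lceil n^{1-\alpha}\rceil}{K}\Big)\right).
$$

*For $i\ne j$ and $t\le n$, the estimate $\hat\Delta^{(i,j)}_t$ is unbiased and has mean absolute error at most $\sqrt{2K/t^{1-\alpha}}$. For each pair $i\ne j$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

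$$
\big|\hat\Delta_t^{(i,j)}-\Delta^{(i,j)}\big|\le K\sqrt{\frac{2\log(2n/\delta)}{t^{1-\alpha}}}\qquad\text{for all }t\le n. \tag{3}
$$

*Proof.* The trial rounds are fixed in advance, so $\hat\Delta_t^{(i,j)}$ is an average of $f(t)\ge t^{1-\alpha}$ i.i.d. variables satisfying (2). This gives unbiasedness and the mean error. Inequality (1) and a union bound over $t$ give (3).

The trial rounds contribute $f(n)\sum_a\Delta(a)/K$ to the regret. For the other rounds, draw $n$ rewards for each arm in advance and reveal them in order. By (1), outside an event of probability at most $2K/n$, the average of the first $k$ rewards of arm $a$ is within $2\sqrt{(\log n)/k}$ of $\mu_a$ for all $a$ and all $k\le n$. The exceptional event contributes at most $2n\cdot2K/n=4K$.

Outside that event, the index of $a^*$ is always at least $\mu_{a^*}$. The index of $a$ after $k\ge1$ pulls is at most $\mu_a+4\sqrt{(\log n)/k}$. So a suboptimal arm $a$ is pulled again only if $k\le16(\log n)/\Delta(a)^2$. It therefore receives at most $1+16(\log n)/\Delta(a)^2$ pulls outside the trial rounds. ∎

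Theorem 2 now gives the following.

**Corollary 1.** *For every $\alpha\in[0,1]$, Algorithm 2 has regret $\mathcal O(n^{1-\alpha}+\log n)$ and error $\mathcal O(n^{-(1-\alpha)/2})$ uniformly over $\mathcal E_0$, and it is Pareto optimal.*

The regret bound in Theorem 5 is that of Theorem 7 of Simchi-Levi and Wang (2023), without the factor $\log n$ on the term $n^{1-\alpha}$. Bound (3) is at least as strong as the bound in their Theorem 8 whenever $\delta\le1/n$, which includes their choice $\delta=1/(2n^2)$. For constant $\delta$, it carries a factor $\sqrt{\log n}$ that their statement does not. Neither deviation bound enters our proof of the Main Theorem.

## 4 Discussion

**A convention is unavoidable.** Suppose that neither (A) nor (B) is adopted. Theorems 1 and 2 still hold, but necessity fails. Take $K=2$, $\gamma=1$, $n$ large and $\ell=\lceil\log^2n\rceil$, and consider the following design.

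Pull arm 1 for $\ell$ rounds. If the average reward exceeds $1/2$, stay with arm 1, except that with probability $1/n$ the last pull goes to arm 2. Otherwise, follow the policy of Algorithm 1 with $m=\ell$ in the remaining rounds. Report $n$ if the first $\ell$ rewards all equal 1, and report 0 otherwise.

Arm 1 can be suboptimal only if $\mu_1\le0$. Inequality (1) and Theorem 3 therefore give the following uniform bounds.

- If $\mu_1\ge3/4$, then $\mathcal R_\nu=\mathcal O(1/n)$ and $e_\nu\le n+2$.
- If $\mu_1<3/4$, then $\mathcal R_\nu=\mathcal O(\ell)$ and $e_\nu=\mathcal O(1)$.

Hence $\sup_\nu e_\nu\mathcal R_\nu=\widetilde{\mathcal O}(1)$. Since $m\ge1$ in Theorem 1, every design has $\sup_\nu e_\nu\mathcal R_\nu=\Omega(1)$. The proofs of Lemma 1 and Theorem 2 thus apply with $\Phi=eR$, and they show that this design is Pareto optimal. However, constant rewards $(1,0)$ give $e_\nu\sqrt{\mathcal R_\nu}=(n-1)/\sqrt n$, which is not $\widetilde{\mathcal O}(1)$.

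**Scope.** Neither algorithm needs to know $\gamma$. Like the original theorem, the characterization concerns gaps of constant order and ignores constants and logarithms. We have not optimized the dependence on $K$ or $\gamma$.

## 5 Concluding Remarks

The Pareto optimality criterion follows from two matching facts. For every design, there are an integer $m$ and a single instance with regret $\Omega(m)$ and error $\Omega(m^{-1/2})$. For every $m$ between $\log^2n$ and $n$, a randomized trial of length $m$ followed by commitment has regret $\mathcal O(m)$ and error $\mathcal O(m^{-1/2})$ on all of $\mathcal E_0$. Comparing designs at a worst point turns these facts into the sufficient and necessary condition.
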